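# Infinitely Many-Armed Bandits with Two Drifting Types and Non-retainable Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an infinite pool of arms in which an arm is lost as soon as the agent leaves it. Every arm has one of two hidden types, each occurring with probability at least a known constant $p$. The values of the two types are unknown sequences in $[0,1]$, fixed in advance and otherwise arbitrary. We give an algorithm whose $n$-step regret against the better type is $O\big(n(\ln\ln n)^6/(\ln n)^{3/2}\big)$. For $p\le 1/3$, this matches a lower bound of Feige, Koren and Tennenholtz up to the factor $(\ln\ln n)^6$. In particular, their exponent $3/2$ is the correct one for the hidden bandit problem with an oblivious adversary. Their upper bound has exponent $1/4$, or $1$ when the two values differ by a constant.

## 1 Introduction

An agent faces an unlimited pool of arms. At each step it either keeps its current arm or draws a new one, and then collects and observes the value of that arm. An arm that has been left cannot be recovered. David and Shimkin [3] studied this model of *non-retainable* arms with an unknown value distribution. Under a tail assumption, they showed that the agent can do almost as well as one that knows the distribution and retains its arms. Their algorithms use the values of discarded arms to set a threshold for later ones.

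This works because values stay fixed. In their example of streaming over wireless channels, however, one expects the qualities to drift, so that a value observed earlier may say little about what is available now. We ask how costly non-retainability becomes in that case, for the simplest nontrivial pool. Our model differs from [3] in two respects.

- **Two types:** Every arm belongs to one of two classes, and the agent does not observe the class.
- **Arbitrary drift:** The value of each class is an arbitrary sequence in $[0,1]$, fixed before play. The gap between the classes may vanish, spike or change sign at any time.

Stationary infinite pools were studied in [2], [4] and [14], and stationary pools with finitely many types in [10]. The papers [11] and [13] allow values to change, with bounds that depend on the amount of change. Our bounds involve no such quantity.

The closest work is that of Feige, Koren and Tennenholtz [7] on competing with stateful policies. They introduced the *hidden bandit*, a two-armed game in which the player can only stay or switch, and never learns which arm it holds. They proved an upper bound of $O(n\ln\ln n/(\ln n)^{1/4})$, which allows one arm to be controlled adaptively. They also proved a lower bound of $\Omega(n/(\ln n)^{3/2})$, which holds when both reward sequences are fixed in advance. When the two sequences differ by a constant they obtained $O(n/\ln n)$, and showed that this is optimal among algorithms that remember only the rewards since the last switch.

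We show that for sequences fixed in advance, and a fixed lower bound $p$ on the type probabilities, the regret is

$$O\!\left(\frac{n(\ln\ln n)^6}{(\ln n)^{3/2}}\right).$$

Thus the exponent in the lower bound of [7] is exact. The result does not cover adaptively chosen values or general sets of stateful policies. Its constants are large and have not been optimized.

The exponent can be explained as follows. The horizon contains roughly $K\approx\ln n$ time scales, and a bounded sequence fluctuates by at most about $\sigma=K^{-1/2}$ at a typical scale. This observation also underlies [6] and [7]. Suppose the gap between the types is $\Gamma\ll\sigma$. Comparing a new arm with recent rewards at one scale multiplies the odds of the better type by about $1+\Gamma/\sigma$. An arm that passes a comparison at *every* scale has odds of about $e^{K\Gamma/\sigma}$, which is large once $\Gamma\gg K^{-3/2}$.

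The difficulty is that such arms are drawn at an exponentially small fraction of the times. An instance can close or reverse the gap around those times while hardly changing any average. We therefore construct a *certificate*, which bounds the quality of the selected arm in every interval and can be estimated without knowing the types. The algorithm forecasts the certificate, and replaces a failed candidate only by one with the same forecast. The comparisons then cannot steer the search toward unfavorable intervals.

Section 2 defines the model, and Sect. 3 states the lower bound. Section 4 constructs the selection procedure for a given gap size. Section 5 removes the need to know that size and proves the regret bound. Section 6 lists remaining questions.

## 2 Model Formulation

A new arm has type $\omega\in\{+1,-1\}$ with probabilities $p_+$ and $p_-$, independently of the past. At time $t$, arms of the two types have values $\mu_t^+,\mu_t^-\in[0,1]$. An *instance* consists of $p_\pm$ and the two value sequences. It is fixed in advance and unknown to the agent.

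At each step the agent draws a new arm or keeps the arm of the previous step. It observes only the value $r(t)$ of the arm it uses.

**Definition 1.** *The $n$-step regret is*

$$regret(n)=\max\Big\{\sum_{t=1}^n\mu^+_t,\ \sum_{t=1}^n\mu^-_t\Big\}-E\Big[\sum_{t=1}^n r(t)\Big].$$

**Assumption 1.** *$\min\{p_+,p_-\}\ge p$, where $p\in(0,1/2]$ is known to the agent.*

We use the following notation.

- $W_t=p_+\mu_t^++p_-\mu_t^-$ is the pool mean, and $D_t=\sqrt{p_+p_-}\,(\mu^+_t-\mu^-_t)$ is the normalized gap.
- For a time interval $S$, the averages over $S$ are written $W(S)$, $D(S)$ and $\mu^\pm(S)$. Note that
$$2|D(S)|\le|\mu^+(S)-\mu^-(S)|\le |D(S)|/p. \tag{1}$$
- $[z]_+=\max\{z,0\}$, and $\operatorname{avg}$ denotes a uniform average.
- $C$ denotes constants that depend only on $p$ and may change between occurrences.

Every subroutine begins with a new arm, and draws new arms whenever its action is unspecified. Runs on disjoint intervals are therefore independent.

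## 3 Lower Bound and Some Examples

The hidden bandit of [7], with parameter $p'\in(0,1)$, has a reference arm and a decoy arm. A switch leads from the reference to the decoy with probability $1$, and from the decoy to the reference with probability $p'$. The player starts on the reference with probability $p'/(1+p')$, and regret is measured against the reference. The adversary is *oblivious* if it fixes both reward sequences in advance.

Any algorithm for our model can be run in that game. Whenever it requests a new arm, switch with probability $1/(1+p')$ and stay otherwise. The resulting arm is the reference with probability $p'/(1+p')$, regardless of the past, so the simulation is exact.

Theorem 6 of [7], which builds on the multiscale random walk of [5], gives a lower bound of $\Omega(n/(\ln n)^{3/2})$ for $p'=1/2$ and an oblivious adversary. The simulation transfers it to our model.

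**Theorem 1 ([7]).** *There is $c>0$ such that, for all large $n$, every algorithm has $regret(n)\ge cn/(\ln n)^{3/2}$ on some instance with type probabilities $1/3$ and $2/3$.*

The following examples show what the model includes.

1. If the values are constant, the agent can draw arms until it has seen both values, and then wait for the higher one. The regret is at most $3/p$.
2. Suppose that $\mu_t^+-\mu_t^-$ is constant while $W_t$ is arbitrary. This is the *consistent* adversary of [7]. Even here, our bound improves on their $O(n/\ln n)$.
3. The gap may be small most of the time, with rare large excursions of both signs. These can dominate its second moment while contributing almost nothing to the regret. For this reason the statistics below are truncated.

## 4 Known Gap Size

Our algorithm is built by repeatedly improving a given algorithm. We first fix the setting of one improvement.

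Let $A\ge1$ be a large constant depending only on $p$, to be chosen in Lemma 5. The constants $C$ do not depend on $A$. Let $K$ be an integer that is sufficiently large in terms of $p$ and $A$, and put

$$\lambda=\ln K,\quad M=K^{100},\quad \xi=K^{-9},\quad \sigma=\frac{A\lambda}{\sqrt K},\quad \rho=\frac{p^2}{1100},\quad\kappa=p\rho^2 .$$

Suppose that an algorithm $\mathcal B$ for horizon $m$ has regret at most $\Lambda m$ on every instance satisfying Assumption 1, where

$$A^3\lambda^3K^{-3/2}\le\Lambda\le1. \tag{2}$$

Divide a horizon of length $mM^{2K}$ into an $M$-ary tree of intervals of depth $2K$. We call the leaves *units* and all other vertices *nodes*. Let $S^{(k)}$ denote a uniformly random descendant of $S$, $k$ generations down. Interval averages form martingales along such a descent.

Let $u(S)$ be the expected average reward when $\mathcal B$ is run afresh on each unit of $S$, and define

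$$G(S)=\big(u(S)+\Lambda-W(S)\big)/p .$$

On a unit $U$ we have $u(U)+\Lambda\ge\max\{\mu^+(U),\mu^-(U)\}\ge W(U)+2p|D(U)|$. Hence, for every unit or node,

$$|D(S)|\le G(S)\le 2/p. \tag{3}$$

Throughout this section we fix a gap size $\Gamma\in[\Lambda,136/p]$. Put

$$g=\frac{\rho\min\{\Gamma,\sigma\}}{2\sigma},\qquad H_j=\frac\kappa2(1+g)^j .$$

Let $N\ge1$ be the first index with $H_N\ge\max\{1,A\min\{\Gamma,\sigma\}/\Lambda\}$, and write $H=H_N$. By (2), $A\sigma/\Lambda\le K/(A\lambda^2)$. Also $1/g\le C(1+\sigma/\Lambda)$. It follows that

$$H\le K,\qquad Ng\le C\lambda,\qquad NH\le C\lambda\Big(1+\frac{A\sigma}\Lambda\Big)\le \frac{CK}{A\lambda}. \tag{4}$$

In particular, $2N+5\le K$.

Finally, fix a depth $\ell\in\{0,\dots,K-1\}$. For $0\le j\le N$, the nodes at depth $\ell+2+2(N-j)$ are called *$j$-blocks*, and their children are called *$j$-windows*. Thus the children of a $(j+1)$-window are $j$-blocks.

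### 4.1 Certificates

For a unit $U$ in a node $S$, let $\gamma_S(U)$ be the sum of $G$ over the units of $S$ that precede $U$, divided by the number of units in $S$. Let $\chi(z)=\min\{1,[3-z]_+\}$. If $S'=S$, or $S'$ is a node lying after $S$, define

$$q(S,S')=\Gamma^{-2}E\Big[\chi\big(\gamma_S(U\wedge U')/\Gamma\big)D(U)D(U')\Big].$$

Here $U\subset S$ and $U'\subset S'$ are independent uniform units, and $U\wedge U'$ is the earlier of the two. For a node $T$ and a later node $B'$, put

$$\begin{aligned}
e(T)&=[G(T)/\Gamma-1]_+,\\
Y(T)&=q(T,T)-16e(T),\\
Q(T,B')&=q(T,T)-2q(T,B')+q(B',B')+100\big(e(T)+e(B')\big).
\end{aligned}$$

The statistic $Y$ certifies that the gap is large, and $Q$ certifies that it changes little.

**Lemma 1.** *Let $x=D(T)/\Gamma$ and $x'=D(B')/\Gamma$. Then*

$$-32e(T)\le Y(T)\le\min\{x^2,4\}, \tag{5}$$

$$0\le Q(T,B')-\min\{(x-x')^2,16\}\le164\big(e(T)+e(B')\big). \tag{6}$$

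*Moreover, $Y(T)=x^2$ if $G(T)\le\Gamma$.*

*Proof.* If $G(S)\le2\Gamma$, the factor $\chi$ equals $1$, so $q(S,S')=D(S)D(S')/\Gamma^2$. Together with (3), this proves the claims when the relevant values of $G$ are at most $2\Gamma$.

In general, the units of $S$ with $\chi>0$ form an initial segment. This segment contributes at most $3\Gamma+2/(pM)\le4\Gamma$ to $G(S)$. By (3), $|q(S,S')|\le8G(S')/\Gamma$.

If $G(T)>2\Gamma$, this gives $|q(T,T)|\le16e(T)$, and (5) follows. If $z=\max\{G(T),G(B')\}/\Gamma>2$, the three $q$-terms of $Q$ have total absolute value at most $32z\le64(e(T)+e(B'))$. Since $e(T)+e(B')>1$ in this case, (6) follows. □

For a window $I$, let $\bar Y(I)$ be the average of $Y$ over its children, and put

$$\pi(I)=\big[2-\bar Y(I)/(4\rho^2)\big]_+ .$$

For a block $B$, let $\bar Q(B,B')$ be the average of $Q(T,B')$ over the grandchildren $T$ of $B$.

We define certificates $\Psi_j$ on $j$-windows and $\psi_j$ on $j$-blocks recursively. Set

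$$\Psi_0(I)=\kappa-\pi(I),\qquad \psi_j(B)=\big[\operatorname{avg}_{I\text{ child of }B}\Psi_j(I)\big]_+ .$$

For a $(j+1)$-window $I$ with children $B_1,\dots,B_M$, set

$$\begin{aligned}\Psi_{j+1}(I)=\operatorname{avg}_{2\le i\le M-1}\Big[&\psi_j(B_i)-\frac{8H}{\rho^2}\bar Q(B_i,B_{i+1})\\&-\frac{8g}{\sigma^2}\big(W(B_{i-1})-W(B_{i+1})\big)^2\Big]-\pi(I)-K^{-2}.\end{aligned} \tag{7}$$

Since $Q\ge0$, induction gives $0\le\psi_j\le\kappa$ and

$$\Psi_j(I)\le\kappa-\pi(I)\le \bar Y(I)/(4\rho^2)-1. \tag{8}$$

**Lemma 2.** *For $0\le j\le N$, there is a procedure that runs on a $j$-window $I$ and returns an estimate $Z$ with $|Z|\le K^5$ and $|E[Z]-\Psi_j(I)|\le K^{-30}$.*

*Proof.* Drawing a new arm at every step of a node $S$ gives an unbiased estimate of $W(S)$ with variance at most $1/M$. The squared difference in (7) can thus be estimated with bias at most $2/M$.

On a unit $U$, toss a fair coin to choose between running $\mathcal B$ and drawing a new arm at every step. If the average reward is $y$, return $(\Lambda+2y)/p$ in the first case and $(\Lambda-2y)/p$ in the second. The mean is $G(U)$. Doing this on successive units estimates $G(S)$ or $\gamma_S(U)$ with mean absolute error at most $C/\sqrt M$. In particular, $e(S)$ has an estimate bounded by $C/\Gamma$, with bias at most $C/(\Gamma\sqrt M)$.

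To estimate $q(S,S')$, sample $U$ and $U'$, and return $0$ if they coincide. Otherwise order them so that $U$ is first, and use the units before $U$ to estimate the factor $\chi$. Keep a new arm throughout $U$, obtaining an average reward $y$. Then toss a fair coin. On heads, keep the same arm until the end of $U'$. On tails, draw a new arm at the start of $U'$ and keep it throughout $U'$. Let $y'$ be the average reward on $U'$. Take $2yy'$ on heads and $-2yy'$ on tails. This has mean

$$p_+\mu^+(U)\mu^+(U')+p_-\mu^-(U)\mu^-(U')-W(U)W(U')=D(U)D(U').$$

Multiply it by $\Gamma^{-2}$ and by the independent estimate of $\chi$. The result is bounded by $2/\Gamma^2$ and has bias at most $C/(\Gamma^3\sqrt M)$.

A sum or average is estimated by sampling one of its terms and rescaling. This handles $Y$, $Q$ and $\bar Q$. For $\pi(I)$, estimate $Y$ on every child and substitute the average into the definition. For $\psi_j(B)$, estimate $\Psi_j$ on every child and clip the average to $[0,1]$. Since clipping is $1$-Lipschitz, this increases the bias by at most $K^5/\sqrt M$.

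Finally, estimate (7) by sampling one of its terms. Using $\Gamma\ge K^{-3/2}$ and $H\le K$, the estimate is bounded by $CH/\Gamma^2+C/\sigma^2\le K^5$. Each level adds at most

$$\frac{CH}{\Gamma^3\sqrt M}+\frac{K^5}{\sqrt M}+\frac C{\sigma^2M}\le K^{-40}$$

to the bias, and there are at most $K$ levels. □

### 4.2 Selecting an Arm

A *$j$-sampler* runs on a $j$-window and ends with an arm in hand. It may *endorse* that arm, in which case it also *marks* a child of the window. For a node $T$, define the score of an outcome with an arm of type $\omega$ by

$$s_j(T)=\begin{cases}0&\text{if the arm is not endorsed},\\ 1&\text{if it is endorsed and }\omega D(T)\ge\rho\Gamma,\\ -H_j&\text{otherwise.}\end{cases}$$

We write $s_j$ when $T$ is the mark. The sampler is *sound* if, for every instance, every $j$-window $I$ and every child $T$ of $I$,

$$E[s_j]\ge\Psi_j(I)\qquad\text{and}\qquad P(\text{endorsed with mark }T)\le3/M. \tag{9}$$

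The $0$-sampler draws a new arm at its last step, endorses it, and marks a uniformly random child. The next two algorithms turn a $j$-sampler into a $(j+1)$-sampler.

**Algorithm 1 (LS – Labelled Sampling on a $j$-block).**

1. Let $I_1,\dots,I_M$ be the children of the block. Choose $c$ uniformly from $\{1,\dots,M\}$.
2. Set $f_1=0$ and $\alpha=K^{-50}$. For each $i<c$, obtain the estimate $Z_i$ of Lemma 2 on $I_i$, and set $f_{i+1}=f_i+\alpha(Z_i-f_i)$.
3. Round $f_c$ at random to a neighboring multiple of $\delta=K^{-10}$, preserving its mean. The result is the *label* $\phi$.
4. Run the $j$-sampler on $I_c$, and keep its arm to the end of the block. If $\phi<0$, withdraw any endorsement.

The label is a calibrated forecast of the certificate, in the sense of Foster and Vohra [8]. Randomized rounding and moving averages are used for calibration in [9] and [12]. We prove the form that we need. Below, $E[X;\varphi]$ stands for $E[X\mathbf 1\{\phi=\varphi\}]$.

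**Lemma 3.** *Suppose the $j$-sampler is sound. Then Algorithm 1 on a $j$-block $B$ satisfies*

$$E\big[[\phi]_+\big]\ge\psi_j(B)-\xi,\qquad \sum_\varphi\Big[E\big[[\phi]_+-s_j;\varphi\big]\Big]_+\le\xi. \tag{10}$$

*For every node $B'$ lying after $B$,*

$$P\big(s_j(B')<s_j\big)\le\bar Q(B,B')/\rho^2+2\xi. \tag{11}$$

*Proof.* There are at most $3K^{15}$ possible labels. Put $w_\varphi(f)=[1-|f-\varphi|/\delta]_+$. Let $\nu(c,\varphi)=E[w_\varphi(f_c)]/M$ be the probability of index $c$ and label $\varphi$.

Consider step 2 run through all $M$ children. Let $F$ be a primitive of $w_\varphi$ with $0\le F\le\delta$. Since $w_\varphi$ is $\delta^{-1}$-Lipschitz and $|Z_c-f_c|\le2K^5$,

$$\big|F(f_{c+1})-F(f_c)-\alpha w_\varphi(f_c)(Z_c-f_c)\big|\le2\alpha^2K^{10}/\delta .$$

Summing over $c$ gives

$$\Big|\frac1M\sum_cw_\varphi(f_c)(Z_c-f_c)\Big|\le\frac\delta{\alpha M}+\frac{2\alpha K^{10}}\delta\le3K^{-30}.$$

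The estimate $Z_c$ is independent of $f_c$, and $|\phi-f_c|\le\delta$. Taking expectations and using Lemma 2,

$$\sum_\varphi\Big|\sum_c\nu(c,\varphi)\big(\Psi_j(I_c)-\varphi\big)\Big|\le K^{-30}+\delta+9K^{-15}\le\xi. \tag{12}$$

The first part of (10) follows from (12) and Jensen's inequality. Given $c$, the run of the sampler is independent of the label. So (9) and (12) give the second part, because negative labels contribute zero.

For (11), suppose first that $|D(B')|\ge\rho\Gamma$. The score can drop only if the mark $T$ satisfies $|D(T)-D(B')|\ge2\rho\Gamma$. In that case $Q(T,B')\ge4\rho^2$ by (6). Each grandchild of $B$ is the mark of an endorsed arm with probability at most $3/M^2$, so (11) holds.

Suppose next that $|D(B')|<\rho\Gamma$. Since $(x-x')^2\ge x^2/2-x'^2$, Lemma 1 gives $Q(T,B')\ge Y(T)/2-\rho^2$. Let $\nu_c=\sum_{\varphi\ge0}\nu(c,\varphi)\le1/M$. By (8) and (12),

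$$\sum_c\nu_c\bar Y(I_c)\ge4\rho^2\Big(\sum_c\nu_c-\xi\Big).$$

As $Q\ge0$, it follows that

$$\bar Q(B,B')\ge\sum_c\nu_c\big(\bar Y(I_c)/2-\rho^2\big)\ge\rho^2\sum_c\nu_c-2\rho^2\xi .$$

The probability of any endorsement is at most $\sum_c\nu_c$, so (11) holds again. □

Let $a(z)=\frac34+\frac14\max\{-1,\min\{1,z/\sigma\}\}$. This function is nondecreasing, with values in $[\frac12,1]$.

**Algorithm 2 (MC – Matched Comparisons on a $(j+1)$-window).**

1. Let $B_1,\dots,B_M$ be the children of the window. For $2\le i\le M-1$, *attempt $i$* consists of the following steps.
   - a. Draw a new arm at every step of $B_{i-1}$. Let $b$ be the average reward.
   - b. Run Algorithm 1 on $B_i$.
   - c. Keep its arm throughout $B_{i+1}$, and let $y$ be the average reward there. The attempt *passes* with probability $a(y-b)$.
2. Choose $i_0$ uniformly from $\{2,\dots,M-1\}$. Make attempts $i_0,i_0+3,i_0+6,\dots$, and stop at the first one that passes and has the same label as attempt $i_0$.
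3. On stopping at attempt $i$, keep its arm to the end of the window. If Algorithm 1 endorsed the arm, endorse it and mark $B_{i+1}$. If the attempts run out, endorse nothing.

We take Algorithm 2 as the $(j+1)$-sampler. The following guarantee holds in every window, however atypical.

**Theorem 2.** *In the setting of this section, the $j$-sampler is sound for every $0\le j\le N$.*

*Proof.* Let $j=0$. By (5), at least a fraction $(\bar Y(I)-\rho^2)/4$ of the children have $|D(T)|\ge\rho\Gamma$. Since $\bar Y(I)\ge4\rho^2(2-\pi(I))$,

$$E[s_0]\ge p\big(\bar Y(I)-\rho^2\big)/4-\kappa/2\ge\kappa-\pi(I).$$

The mark is uniform, so (9) holds. Now assume that the $j$-sampler is sound.

*Weights of the attempts.* Fix a label $\varphi$. Let $h_{i,\varphi}$ be the probability that attempt $i$, if made, has label $\varphi$ and passes. Let $h'_{i,\varphi}$ be the probability that it has this label and fails. Since $a\ge\frac12$, we have $h'_{i,\varphi}\le h_{i,\varphi}$.

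Consider any outcome of attempt $i$ that passes and has label $\varphi$. By independence of the attempts, the probability of stopping with this outcome is its probability within attempt $i$, multiplied by

$$x_{i,\varphi}=\frac1{M-2}\Big(1+\sum_{k\ge1:\ i-3k\ge2}h'_{i-3k,\varphi}\prod_{l=1}^{k-1}(1-h_{i-3l,\varphi})\Big)\le\frac2{M-2}. \tag{13}$$

The inequality follows by replacing $h'$ with $h$ and telescoping. It proves the second part of (9).

A similar telescoping sum, for each label and each residue of $i_0$ modulo $3$, shows that the attempts run out with probability at most $9K^{15}/(M-2)$. Otherwise the final label equals the first label. Labels are at most $K^5$, so (10) gives

$$\sum_{i,\varphi}x_{i,\varphi}h_{i,\varphi}[\varphi]_+\ge\operatorname{avg}_i\psi_j(B_i)-2\xi. \tag{14}$$

*Effect of one comparison.* Fix $i$ and $\varphi$, and write $B'=B_{i+1}$. Let $\nu$ be the probability that Algorithm 1 on $B_i$ gives label $\varphi$. Let $\nu_1$ and $\nu_2$ be the probabilities that, in addition, $s_j(B')=1$ and $s_j(B')=-H_j$, respectively. Put

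$$\varepsilon_{i,\varphi}=\big[[\varphi]_+\nu-\nu_1+H_j\nu_2\big]_+ .$$

Then $H_j\nu_2\le\nu+\varepsilon_{i,\varphi}$. By Lemma 3 and $H_j+1\le2H$,

$$\sum_\varphi\varepsilon_{i,\varphi}\le\xi+2H\big(\bar Q(B_i,B')/\rho^2+2\xi\big). \tag{15}$$

Condition on $b$, which is independent of the run on $B_i$. Let $a^*=\max_\omega a(\mu^\omega(B')-b)$, and let $\mathcal E_i$ be the event $|b-W(B')|>\sigma/2$. We claim that

$$E\big[s_{j+1}(B')\mathbf 1\{\text{pass}\};\varphi\mid b\big]\ge a^*[\varphi]_+\nu-2\varepsilon_{i,\varphi}-g\nu\mathbf 1\{\mathcal E_i\}. \tag{16}$$

If $|D(B')|<\rho\Gamma$, then $\nu_1=0$ and $\varepsilon_{i,\varphi}=[\varphi]_+\nu+H_j\nu_2$. The left side is at least $-2H_j\nu_2$, so (16) holds.

Otherwise the left side equals $a^*\nu_1-(1+g)H_ja_*\nu_2$, where $a_*\le a^*$ is the passing probability of the type that is worse on $B'$. This is always at least $a^*(\nu_1-H_j\nu_2)-gH_j\nu_2$, which gives (16) on $\mathcal E_i$.

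Outside $\mathcal E_i$, consider the interval between $\mu^-(B')$ and $\mu^+(B')$. It contains $W(B')$ and has length at least $2\rho\Gamma$. Its intersection with $[b-\sigma,b+\sigma]$ therefore has length at least $\min\{2\rho\Gamma,\sigma/2\}$. On this intersection $a(\cdot-b)$ has slope $1/(4\sigma)$. Hence $a^*\ge a_*+g\ge(1+g)a_*$, and the left side of (16) is at least $a^*(\nu_1-H_j\nu_2)$. This completes the proof of (16).

*Summation.* We have $E[a^*]\nu\ge h_{i,\varphi}$. Also, by Markov's inequality,

$$P(\mathcal E_i)\le\frac4{\sigma^2}\Big(\big(W(B_{i-1})-W(B_{i+1})\big)^2+\frac1M\Big).$$

Average (16) over $b$, multiply by $x_{i,\varphi}$ and sum. Using (13)–(15),

$$\begin{aligned}E[s_{j+1}]\ge{}&\operatorname{avg}_i\Big[\psi_j(B_i)-\frac{8H}{\rho^2}\bar Q(B_i,B_{i+1})-\frac{8g}{\sigma^2}\big(W(B_{i-1})-W(B_{i+1})\big)^2\Big]\\&-(6+16H)\xi-\frac8{\sigma^2M}.\end{aligned}$$

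The last two error terms total at most $K^{-2}$. By (7), $E[s_{j+1}]\ge\Psi_{j+1}(I)$. □

### 4.3 Size of the Certificate

We next show that the certificate stays close to $\kappa$ wherever the instance varies little across scales. Let $\vartheta(z)=z^2$ for $|z|\le4$, and $\vartheta(z)=8|z|-16$ otherwise. Define

$$\Phi(S)=\vartheta\big(D(S)/\Gamma\big)+\vartheta\big(G(S)/\Gamma\big).$$

For a function $F$ on the tree, write $\Delta_kF(S)=E[F(S^{(k)})]-F(S)$. If $F$ is a convex function of interval averages, this is nonnegative and nondecreasing in $k$.

**Lemma 4.** *Let $R$ be a node at depth $\ell$ with $D(R)\ge8\rho\Gamma$ and $G(R)\le\Gamma/4$. With $k=2N+4$,*

$$E\big[\psi_N(R^{(2)})\big]\ge\kappa-CH\,\Delta_k\Phi(R)-\frac{Cg}{\sigma^2}\Delta_kW^2(R)-\frac1K .$$

*Proof.* Call a node $S$ *calm* if $D(S)\ge4\rho\Gamma$ and $G(S)\le\Gamma/2$. For a calm node $S$ and a descendant $T$, put

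$$d=\max\{|D(T)-D(S)|,|G(T)-G(S)|\}/\Gamma,\qquad\zeta(S,T)=\min\{d^2,d\}.$$

If $|z_0|\le2$, then $\vartheta(z)$ exceeds its tangent at $z_0$ by at least $\min\{(z-z_0)^2,|z-z_0|\}$. So $\Phi(T)$ exceeds its linearization at $S$ by at least $\zeta(S,T)$. Along a random descent, this excess is a nonnegative submartingale with mean $\Delta_l\Phi(S)$ after $l$ generations. In particular,

$$E\big[\zeta(S,S^{(l)})\big]\le\Delta_l\Phi(S). \tag{17}$$

For descendants $T$ and $B'$ of a calm node $S$, with $B'$ after $T$, we have

$$e(T)\le2\zeta(S,T),\quad Q(T,B')\le C\big(\zeta(S,T)+\zeta(S,B')\big),\quad Y(T)\ge8\rho^2-72\zeta(S,T). \tag{18}$$

Indeed, $e(T)>0$ implies $d\ge\max\{e(T),1/2\}$, which gives the first bound. The second follows from the first and (6). For the third, if $d\le\rho$ then $Y(T)=D(T)^2/\Gamma^2\ge9\rho^2$. If $d>\rho$, then $\zeta(S,T)\ge\rho^2$, while $Y(T)\ge-64\zeta(S,T)$ by (5).

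Now average (7) over the children of a calm $j$-block $B$, where $j\ge1$. All the nodes involved lie at most four generations below $B$. Omitting $i=1$ and $i=M$ lowers the average of $\psi_{j-1}$ by at most $2/M$. By (17) and (18),

$$\psi_j(B)\ge E\big[\psi_{j-1}(B^{(2)})\big]-CH\,\Delta_4\Phi(B)-\frac{Cg}{\sigma^2}\Delta_2W^2(B)-2K^{-2}.$$

For a calm $0$-block, similarly, $\psi_0(B)\ge\kappa-C\Delta_2\Phi(B)$.

Apply these inequalities along a random descent from $R$, and use $\psi_j\ge0$ at the first block that is not calm. Each generation is charged at most twice, so the expected charges total at most

$$CH\Delta_k\Phi(R)+Cg\sigma^{-2}\Delta_kW^2(R)+1/K.$$

The descent yields the terminal value $\kappa$ unless it meets a block that is not calm. Such a block $B$ has $\zeta(R,B)\ge\rho^2$. By Doob's maximal inequality for the submartingale above, this happens with probability at most $\Delta_k\Phi(R)/\rho^2$. Since $H\ge1$, the lemma follows. □

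## 5 Unknown Gap Size

We now use the selected arm to improve on $\mathcal B$, and then choose the parameters online. In the analysis, the *loss* of a procedure on an interval $S$ is $\mu^+(S)$ minus its expected average reward there. Running $\mathcal B$ on a unit has loss at most $\Lambda$.

### 5.1 Keeping the Selected Arm

**Algorithm 3 (SK – Select and Keep).**

1. Parameters: a gap size $\Gamma$ and a level $b\in[0,1]$. The algorithm runs on a node $J$ at depth $\ell+1$.
2. Choose a child $B$ of $J$ uniformly. Run $\mathcal B$ on the units before $B$, and run Algorithm 1 on the $N$-block $B$.
3. If its arm is endorsed, keep it over the following children. After each child, add $b-y$ to a counter that starts at $0$, where $y$ is the average reward on that child. Drop the arm once the counter exceeds $\sigma M$.
4. Run $\mathcal B$ on all remaining units.

The counter limits the cost of keeping the wrong type when the gap is large. Write $D_-(S)=[-D(S)]_+$.

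**Lemma 5.** *Let $C_0$ be a constant depending only on $p$. Let $R$ be a node at depth $\ell$ with $D(R)\ge8\rho\Gamma$, $G(R)\le\Gamma/4$ and $|b-\mu^+(R)|\le1/K$. Suppose that, with $k=2N+4$,*

$$\Delta_k\Phi(R)+\Delta_kW^2(R)\le\frac{C_0\lambda N}K,\qquad\Delta_2(\mu^+)^2(R)\le\frac{C_0}K,\qquad\Delta_4D_-(R)\le\frac{C_0\Lambda}K. \tag{19}$$

*If $A$ is large enough, the loss of Algorithm 3, averaged over the children of $R$, is at most $(1-\kappa^2/64)\Lambda$.*

*Proof.* Let $J$ be a uniform child of $R$, and let $B$ be the block chosen in step 2. Put $\beta=\lambda N/K$. By (4), $H\beta\le C/A$ and $g\beta/\sigma^2\le C/A^2$. Lemma 4 therefore gives $E[\psi_N(B)]\ge\kappa-C/A$.

Let $z_\pm(B)$ be the probability that Algorithm 1 endorses an arm of type $\pm1$ on $B$. Let $\theta(B)$ be the fraction of grandchildren $T$ of $B$ with $D(T)\le-\rho\Gamma$. By (10), $E[s_N\mid B]\ge\psi_N(B)-2\xi\ge-2\xi$. So the score equals $-H$ with probability at most $2/H$. By (9), an arm of type $-1$ receives score $1$ with probability at most $3\theta(B)$. Hence

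$$z_+(B)\ge\psi_N(B)-2\xi-3\theta(B),\qquad z_-(B)\le2/H+3\theta(B). \tag{20}$$

By (17), (19) and Markov's inequality,

$$E[\theta(B)]\le C\min\{\beta,\ \Lambda/(K\Gamma)\}. \tag{21}$$

Let $v(J)$ be the average of $|\mu^+(B')-b|$ over the children $B'$ of $J$. By (19), $E[v(J)]\le C/\sqrt K\le C\sigma/A$.

*Gain from type $+1$.* Such an arm has zero loss, and it is never dropped if $v(J)\le\sigma$. By (20) and (21), an arm of this type is endorsed and kept to the end of $J$ with probability at least $\kappa-C/A\ge\kappa/2$. The part of $J$ after $B$ is shorter than a fraction $\kappa/8$ of $J$ with probability at most $\kappa/4$. Compared with a loss of $\Lambda$ on every unit, the expected saving is therefore at least $\kappa^2\Lambda/32$.

*Cost of type $-1$.* Keeping such an arm contributes at most

$$L(J)=\min\{1,\ G(J)/p,\ \sigma+1/M+v(J)\}$$

to the loss on $J$. The second bound follows from (1) and (3). The third follows from the dropping rule, on writing $\mu^+-\mu^-=(\mu^+-b)+(b-\mu^-)$. In particular $E[L(J)]\le C\min\{\Gamma,\sigma\}$, so $E[L(J)]/H\le C\Lambda/A$.

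It remains to bound $E[L(J)\theta(B)]$. If $\Gamma\ge\sigma$, then by (21) it is at most $C\Lambda/(K\sigma)\le C\Lambda/A$. If $\Gamma<\sigma$, then $\Gamma\le H\Lambda/A$. Using $G\le\Gamma(1+e)$ together with (17), (18) and (21),

$$E[L(J)\theta(B)]\le\frac\Gamma p\big(E[\theta(B)]+E[e(J)]\big)\le C\Gamma\beta\le C\Lambda/A .$$

By (20), the total cost is $E[L(J)z_-(B)]\le C\Lambda/A$.

The block $B$ itself contributes at most $1/M$. The decision to run $\mathcal B$ on a unit is made before that unit starts, so each such unit has conditional loss at most $\Lambda$. The total loss is thus at most $\Lambda(1-\kappa^2/32+C/A)$. Choosing $A$ large proves the lemma. □

### 5.2 The Regret Bound

Let $\mathcal G=\{\Lambda,2\Lambda,4\Lambda,\dots\}\cap[\Lambda,136/p]$. By (2), $|\mathcal G|\le C\lambda$.

We use the Exp3 algorithm of Auer et al. [1, Corollary 3.2]. With $d$ actions, $M$ rounds, and rewards in $[0,1]$ fixed in advance, its expected regret against the best action is at most $2.63\sqrt{Md\ln d}$.

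**Algorithm 4 (UG – Unknown Gap).**

1. Parameters: $K$, $\Lambda$ and the algorithm $\mathcal B$. Choose $\ell$ uniformly from $\{0,\dots,K-1\}$.
2. On each node $R$ at depth $\ell$, run a new copy of Exp3. Its rounds are the children of $R$, and its reward in a round is the average reward on that child. Its actions are:
   - a. Run $\mathcal B$ on every unit.
   - b. Draw a new arm at every step.
   - c. Run Algorithm 3 with parameters $\Gamma\in\mathcal G$ and $b\in\{0,1/K,\dots,1\}$, with one action for each pair.

**Theorem 3.** *Let Assumption 1 hold, and let $\eta=\kappa^2/200$. There are constants $A$ and $K_0$, depending only on $p$, with the following property. If $K\ge K_0$, $\Lambda$ satisfies (2), and $\mathcal B$ has regret at most $\Lambda m$ over horizon $m$ on every instance, then Algorithm 4 has regret at most $(1-\eta)\Lambda\, mM^{2K}$ over horizon $mM^{2K}$ on every instance.*

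*Proof.* The algorithm does not use the names of the types. We may therefore assume that type $+1$ is at least as good as type $-1$ over the whole horizon. The regret per step then equals the loss.

There are at most $K^2$ actions. Each starts with a new arm, so the outcomes of all actions on all children can be sampled in advance. By the guarantee of Exp3, the loss on each $R$ exceeds that of the best action on $R$ by at most $K^{-40}$. In particular, it is at most $\Lambda+K^{-40}$.

Put $\tau(S)=u(S)+\Lambda-\mu^+(S)\ge0$. If $\tau>\Lambda$ at the root, then action (a) has negative loss overall, and the claim follows. So assume that $\tau\le\Lambda$ at the root. Let $R$ be a uniform node at the random depth $\ell$. We show that, with probability at least $1/2$, some action has loss at most $(1-\kappa^2/64)\Lambda$ on $R$.

Suppose that $F$ is a convex function of interval averages, whose mean increases by at most $V$ from the root to the units. Telescoping over $\ell$ gives

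$$E[\Delta_kF(R)]\le kV/K\qquad(k\le K). \tag{22}$$

For $W^2$ and $(\mu^+)^2$ we may take $V=1$. On a unit $U$, the guarantee of $\mathcal B$ gives $\mu^-(U)-\mu^+(U)\le\tau(U)$, and hence $D_-(U)\le\tau(U)$. So for $D_-$ we may take $V=\Lambda$. For $\Phi$, note that $-16\le\vartheta(z)-8|z|\le0$, that $|D|=D+2D_-$, and that $G\ge0$. Since $D$ and $G$ are martingales, we may take $V=32+16\Lambda/\Gamma\le48$.

Apply Markov's inequality to (22), using $2N+4\le6N$ and a union bound over $\mathcal G$. For a suitable $C_0$, condition (19) then holds for all $\Gamma\in\mathcal G$ simultaneously with probability at least $3/4$. This $C_0$ depends only on $p$, and we choose $A$ for it by Lemma 5. Also, $\tau(R)\le8\Lambda$ with probability at least $7/8$. Both events hold with probability at least $1/2$, and we assume that they do.

Let $y=\mu^+(R)-W(R)$. If $y\le\Lambda/2$, action (b) has loss at most $\Lambda/2$. Otherwise $\tau(R)\le16y$, and

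$$G(R)=\frac{\tau(R)+y}p\le\frac{17y}p,\qquad D(R)=\sqrt{p_+/p_-}\;y\ge py .$$

Choose $\Gamma\in\mathcal G$ with $68y/p\le\Gamma<136y/p$. Then $G(R)\le\Gamma/4$ and $D(R)\ge p^2\Gamma/136\ge8\rho\Gamma$. With $b$ the grid point nearest to $\mu^+(R)$, Lemma 5 applies.

The overall loss is therefore at most $\Lambda-\kappa^2\Lambda/128+K^{-40}\le(1-\eta)\Lambda$. □

Repeating the improvement gives the main result.

**Theorem 4.** *For every $p\in(0,1/2]$ there is a constant $C$ such that, for every horizon $n\ge16$, there is an algorithm with*

$$regret(n)\le C\,\frac{n(\ln\ln n)^6}{(\ln n)^{3/2}}$$

*on every two-type instance that is fixed in advance and satisfies Assumption 1.*

*Proof.* We may assume that $n$ is large. Let $K=\lfloor c\ln n/(\ln\ln n)^2\rfloor$, where $c>0$ is a small constant depending on $p$.

Start with $m=1$ and $\Lambda=1$, for which any algorithm can serve as $\mathcal B$. Apply Theorem 3 repeatedly, using the resulting algorithm as the next $\mathcal B$, until $\Lambda<A^3\lambda^3K^{-3/2}$. This takes at most $C\lambda$ applications, each of which multiplies the horizon by $K^{200K}$. The final horizon $m^*$ therefore satisfies $\ln m^*\le CK\lambda^2$, so $m^*\le\sqrt n$ if $c$ is small.

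Run the final algorithm on consecutive intervals of length $m^*$. The regret is at most the sum of the regrets on these intervals, plus the length of the remainder. Hence

$$regret(n)\le nA^3\lambda^3K^{-3/2}+\sqrt n .$$

Substituting $K$ and using $\lambda\le\ln\ln n$ gives the bound. □

Theorems 1 and 4, together with the simulation of Sect. 3, determine the exponent.

**Corollary 1.** *For each fixed $p\le1/3$, the minimax regret over two-type instances satisfying Assumption 1 is $n/(\ln n)^{3/2+o(1)}$. The same holds for the hidden bandit with $p'=1/2$ and an oblivious adversary. The upper bound for the oblivious hidden bandit holds for every fixed $p'\in(0,1)$.*

## 6 Conclusion

For two types of non-retainable arms with arbitrary values fixed in advance, we have determined the minimax regret up to a factor $(\ln\ln n)^6$, for each fixed $p\le1/3$. Removing this factor, and finding the right dependence on $p$, remain open.

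A further question is the rate for larger pools. Our proof uses the fact that two types are compared through a single number $D$. A reversal of a substantial gap then forces a large squared increment, which the agent can estimate. With three or more types, the vector of gaps can rotate gradually while its length stays constant, so the certificate of Sect. 4 no longer identifies the better type. Our argument does not decide whether the exponent $3/2$ persists in that case.

## References

1. Auer, P., Cesa-Bianchi, N., Freund, Y., Schapire, R.E.: The nonstochastic multiarmed bandit problem. SIAM Journal on Computing 32(1), 48–77 (2002)
2. Berry, D.A., Chen, R.W., Zame, A., Heath, D.C., Shepp, L.A.: Bandit problems with infinitely many arms. The Annals of Statistics 25(5), 2103–2116 (1997)
3. David, Y., Shimkin, N.: Infinitely many-armed bandits with unknown value distribution. In: ECML PKDD 2014. LNCS, vol. 8724, pp. 307–322 (2014)
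4. David, Y., Shimkin, N.: Refined algorithms for infinitely many-armed bandits with deterministic rewards. In: ECML PKDD (2015)
5. Dekel, O., Ding, J., Koren, T., Peres, Y.: Bandits with switching costs: $T^{2/3}$ regret. In: ACM Symposium on Theory of Computing (2014)
6. Drucker, A.: High-confidence predictions under adversarial uncertainty. ACM Transactions on Computation Theory 5(3) (2013)
7. Feige, U., Koren, T., Tennenholtz, M.: Chasing ghosts: Competing with stateful policies. In: IEEE Symposium on Foundations of Computer Science (2014). Theorem numbers refer to arXiv:1407.7635
8. Foster, D.P., Vohra, R.V.: Asymptotic calibration. Biometrika 85(2), 379–390 (1998)
9. Kakade, S.M., Foster, D.P.: Deterministic calibration and Nash equilibrium. Journal of Computer and System Sciences 74(1), 115–130 (2008)
10. Kalvit, A., Zeevi, A.: From finite to countable-armed bandits. In: Advances in Neural Information Processing Systems (2020)
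11. Kim, J., Vojnović, M., Yun, S.-Y.: Rotting infinitely many-armed bandits. In: International Conference on Machine Learning (2022)
12. Mannor, S., Shamma, J.S., Arslan, G.: Online calibrated forecasts: Memory efficiency versus universality for learning in games. Machine Learning 67, 77–115 (2007)
13. Suk, J., Kim, J.: Tracking most significant shifts in infinite-armed bandits. arXiv:2502.00108 (2025)
14. Wang, Y., Audibert, J.-Y., Munos, R.: Algorithms for infinitely many-armed bandits. In: Advances in Neural Information Processing Systems (2008)
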